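# The Maximal Freedom rule and the longest descent for the $p$-median problem with a random ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local descent with the *Swap* neighborhood for the $p$-median problem when all rankings of the feasible solutions are equally likely. Let $2\le p\le n/2$, $D=p(n-p)$, and $n\to\infty$. We prove that the *Maximal Freedom* rule, with ties broken by a preassigned order or by objective value, makes $(\pi/2+o(1))\sqrt{\frac{p}{p-1}D\ln D}$ steps on average. The longest descent from the same start has $(\gamma/2+o(1))D$ steps on average. Here $\gamma>1$ solves $\gamma(1-\ln\gamma)=1/p$ if $p$ is constant, and $\gamma=e$ if $p\to\infty$. Rules with bounded look-ahead come arbitrarily close to this constant.

**Keywords:** Pivoting rules, maximal freedom, random ranking, adaptive walk, branching process.

## 1 Introduction

An instance of the $p$-median problem consists of $n$ facility sites, $m$ customers, and costs $g_{ij}$ of serving customer $j$ from site $i$. One looks for a set $S$ of $p$ sites with the least value of
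$$F(S)=\sum_{j}\min_{i\in S}g_{ij}.$$
The *Swap* neighborhood of $S$ consists of the $D=p(n-p)$ solutions obtained by exchanging one site.

Alekseeva, Kochetov, and Plyasunov [1] call the number of better neighbors of a solution its *freedom*. Hoping to make the descent as long as possible, they proposed to move always to the better neighbor of maximal freedom. On random matrices with $p=\lceil n/10\rceil$, however, the number of steps looked linear in $n$, while for the *Worst improvement* rule it looked quadratic. How many steps does the *Maximal Freedom* rule make, and how far is it from the longest descent?

We answer both questions in the model used for the average case theorems of [1], where all rankings of the solutions are equally likely. Tovey's counting argument [13] gives $O(D)$ steps for every rule in this model. On the randomly ranked cube of dimension $D$, *Best improvement* makes about $e-1$ steps on average [10], *Random improvement* about $\ln D$ [5, 8], and *Worst improvement* a number linear in $D$ [9]. The *Maximal Freedom* rule has been studied experimentally, also under the name *maximum expansion* [12], but we know of no estimate for it beyond the general bound.

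We show that it has a different order of growth, $\sqrt{D\ln D}$, and we find the constant. For $p$ proportional to $n$ this order is $n\sqrt{\ln n}$, against $n^2$ for *Worst improvement*. This resembles the experiments in [1], although our theorems concern random rankings and not matrices with independent entries.

The informal reason is that freedom measures the value of a neighbor with noise of order $\sqrt D$. To collect a large noise term, the rule passes over about $\sqrt{D/\ln D}$ better neighbors at each step. The proof must account for the dependence between steps, since the rule looks two moves ahead and the neighborhoods overlap heavily when $p$ is small.

Section 2 describes the rules and the model, and Section 3 collects probabilistic tools. The *Maximal Freedom* rule is analyzed in Section 4 and the longest descent in Section 5. Section 6 lists open questions.

## 2 Pivoting rules and random rankings

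A *descent* is a sequence of solutions in which each is a better neighbor of the previous one. We write $f(S)$ for the freedom of $S$.

*The Maximal Freedom rule* moves to a better neighbor with the largest $f$. Ties are broken by objective value, or by an order of the neighbors chosen in advance independently of $F$, for example a lexicographic or a random order.

*The $k$-Worst rule* examines all solutions within distance $k$. Among the descents of $k$ steps from the current solution, it follows one whose last solution has the largest value, and then repeats. When no such descent exists, it finishes arbitrarily. For $k=1$ this is *Worst improvement*.

These rules depend only on the ranking, so we take the values $F(S)$ independent and uniform on $[0,1]$. Every such function is a $p$-median objective: for each $p$-set $A$, introduce a customer with cost $F(A)$ at the sites of $A$ and cost $0$ elsewhere.

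The starting solution $S_0$ is fixed. Unless stated otherwise, we condition on $F(S_0)=x_0$. Since complementation preserves the neighborhood, we assume $p\le n/2$. We also assume $p\ge2$ and put
$$q=n-p,\qquad \ell=\ln D.$$
A probability is *negligible* if it is $O(D^{-c})$ for every $c$, uniformly in $p$ and $x_0$.

The neighbors $S-r+a$ of $S$ form an array with $p$ *rows*, indexed by $r$, and $q$ *columns*, indexed by $a$. If $v$ is adjacent to $S$, their common neighbors are the other members of the row and the column of $v$. If $v$ is at distance two from $S$, there are four common neighbors.

## 3 Probabilistic tools

Let $X$ be a sum of indicators which are functions of independent variables, each variable affecting at most $k$ indicators. The Chernoff bound of Gavinsky, Lovett, Saks, and Srinivasan [6] gives
$$\Pr(|X-\mathbb EX|\ge t)\le2\exp\left(-\frac{t^2}{2k(\mathbb EX+t)}\right).\tag{1}$$
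Let $\Psi$ be the upper tail of the standard normal law. If $Z$ is binomial with variance $\sigma^2\to\infty$, then [3, Theorem 1.6]
$$\Pr(Z>\mathbb EZ+\xi\sigma)=(1+o(1))\Psi(\xi)\qquad\text{for }0\le\xi=o(\sigma^{1/3}).\tag{2}$$

The first lemma is the counting argument of [13].

**Lemma 1.** *Fix an interval of length $y$. The probability that some descent avoiding $S_0$ consists of $k$ solutions with values in this interval is at most $e^{2\sqrt D}(eDy/k)^k$.*

*Proof.* There are at most $\binom npD^{k-1}$ paths, and each qualifies with probability at most $y^k/k!$. Moreover, $\ln\binom np\le p\ln(2eq/p)\le2\sqrt D$. ∎

Thus, except with negligible probability, every descent from $S_0$ has at most $3D$ steps, and at most $3Dy+30\sqrt D$ of them lead into a given interval of length $y$. Descents longer than $3D$ contribute $o(1)$ to all expected lengths.

The next lemma says that a polynomial search does not find very rare local configurations.

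**Lemma 2.** *Let an algorithm adaptively query at most $R$ values of $F$. For each $S$, let $\mathcal E_S$ be an event of probability at most $\kappa$ which depends only on the values within distance $d$ of $S$. Then $\mathcal E_S$ occurs for some queried $S$ with probability at most $\kappa R(D+1)^d$.*

*Proof.* Let $\mathcal A_S$ be the event that some solution in the ball of radius $d$ around $S$ is queried. Before the first such query, the algorithm sees only values outside the ball. Hence $\mathcal A_S$ is independent of $\mathcal E_S$. The required probability is at most $\kappa\sum_S\Pr(\mathcal A_S)$, and each query lies in at most $(D+1)^d$ balls. ∎

## 4 The Maximal Freedom rule

Let $T(x)$ be the number of steps of the rule that lead to solutions of value at least $x$. The total number of steps is $T=T(0)$. Put
$$\Lambda=\sqrt{\frac p{p-1}\,D\ln D}.$$

**Theorem 1.** *Let $2\le p\le n/2$, and let ties be broken as in Section 2. For every fixed $\varepsilon>0$, except with negligible probability,*
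$$\left|T(x)-2\Lambda\left(\arcsin\sqrt{x_0}-\arcsin\sqrt x\right)\right|\le\varepsilon\Lambda\qquad\text{for all }x\in[0,x_0].$$

Integrating over $x_0$ and using Lemma 1, we obtain the following.

**Corollary 1.** *If $F(S_0)$ is random like the other values, then $T/\Lambda$ converges in distribution to the law with density $\frac12\sin t$ on $[0,\pi]$, and $\mathbb ET=(\pi/2+o(1))\Lambda$.*

To prove the theorem, we find the speed of the descent just below a given level. Fix $\varepsilon\in(0,1/20)$, put $\delta=D^{-1/2}$, and take a level $x\in[\delta,1-\delta]$ with $x\le x_0$. All estimates will be uniform in $x$.

Call a solution *low* if its value is less than $x$. Let $\mathcal F_x$ be the information consisting of the set of low solutions and the values of all other solutions. Let $h(v)$ be the number of low neighbors of $v$. For low $v$ put
$$\tau(v)=D(x-F(v)),\qquad z(v)=h(v)-\tau(v).$$
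Given $\mathcal F_x$, the function $h$ is known, and the variables $\tau(v)$ are independent and uniform on $(0,L)$, where $L=Dx$. The score $z(v)$ will approximate $f(v)$.

We use the parameters
$$D'=(p-1)(q-1),\quad \sigma^2=D'x(1-x),\quad u=\sqrt{2\ln\sigma},\quad s=\sigma/u,\quad M=L/s,$$
$$K=\lceil\ell^6\rceil,\quad w=2\sigma\ell,\quad H=(K+2)w,\quad \eta=\ell\sqrt H.$$
The number $s$ will be the mean increase of $\tau$ in one step. For large $n$,
$$D^{1/5}\le\sigma\le M,\qquad w\le2\ell^{3/2}s,\qquad H=o(L),\qquad \eta\le sD^{-1/10}.\tag{3}$$

For a set $U$ of solutions, write $U(b)=\{v\in U:h(v)>b\}$. A *trimmed set* at $S$ is obtained from the low neighbors of $S$ by deleting at most $K$ rows, $K$ columns, and $5K$ further solutions. Call $S$ *regular* if there is a number $b_S$ with the following properties.

* **(R1)** Every neighbor $v$ of $S$ has $h(v)\le b_S+w$.
* **(R2)** At most $M\ell^3$ low neighbors have $h>b_S$, and at least $M\ell^2$ have $h>b_S+2s$.
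* **(R3)** For every trimmed set $U$ and every $b\ge b_S$,
$$\Big|\sum_{v\in U(b)}(h(v)-b-s)\Big|\le\varepsilon s|U(b)|+L\ell^{-3}.$$

Regularity depends only on which solutions within distance two of $S$ are low. We choose $b_S$ as a function of the same data.

**Lemma 3.** *Except with negligible probability, a given solution $S$ is regular and has the following properties.*

* **(P1)** *For every neighbor $v$ of $S$ and every $t\in[0,H]$, the number of low neighbors of $v$ with $\tau<t$ differs from $t$ by at most $\eta$.*
* **(P2)** *Every subinterval of $(0,H)$ of length $s$ contains $\tau(v)$ for some low neighbor $v$ of $S$ with $h(v)>b_S+2s$.*

*Proof.* These properties depend only on the low solutions and their values. For these data, prescribing $F(S_0)=x_0$ is the same as conditioning on $S_0$ not being low, an event of probability at least $\delta$. So we may treat $F(S_0)$ as random. We discard events of negligible probability without further comment.

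*Step 1: groups.* By (1), $S$ has $(1+o(1))L$ low neighbors. A row or column with $N$ members has
$$Nx+O\big(\ell\sqrt{Nx(1-x)}+\ell^2\big)$$
low members. (For $x>1/2$, apply (1) to the other members.) The error is $o(s)$ for a column, and also for a row if $p>\ell^{20}$.

Condition on which solutions within distance one of $S$ are low. Divide the low neighbors into *groups*: one for each row if $p\le\ell^{20}$, and a single group otherwise. Each group $\Gamma$ has size between $L\ell^{-21}$ and $2L$. There is a number $m_\Gamma$ such that
$$h(v)=Z_v+m_\Gamma+o(s),\qquad v\in\Gamma,$$
where $Z_v$ counts the low neighbors of $v$ at distance two from $S$. Each $Z_v$ is binomial with parameters $D'$ and $x$. A solution at distance two affects at most four of these variables, so (1) applies to their threshold indicators with $k=4$.

*Step 2: the tail of a group.* Put
$$\varphi_\Gamma(b)=|\Gamma|\,\Psi\left(\frac{b-m_\Gamma-D'x}{\sigma}\right),$$
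and define $b_S$ by $\sum_\Gamma\varphi_\Gamma(b_S)=M\ell^{5/2}$.

Suppose that $M\ell^{-30}\le\varphi_\Gamma(b)\le M\ell^{5/2}$. Then the argument $\xi$ of $\Psi$ satisfies $\xi^2=2\ln\sigma+O(\ln\ell)$, so $\xi=(1+o(1))u$. The usual estimates of the normal tail give, for bounded $t$,
$$\varphi_\Gamma(b+ts)=(e^{-t}+o(1))\varphi_\Gamma(b),\qquad \int_b^{b+w}\varphi_\Gamma=(1+o(1))s\varphi_\Gamma(b).\tag{4}$$
Apply (1), with relative error $1/\ell$, at every integer threshold for the $Z_v$ at which the expected count is at least $M\ell^{-31}$. Together with (2) and (4), this gives $|\Gamma(b)|=(1+o(1))\varphi_\Gamma(b)$ throughout the stated range. By monotonicity, for all $b\ge b_S$,
$$\begin{aligned}|\Gamma(b)|&=(1+o(1))\varphi_\Gamma(b)+O(M\ell^{-30}),\\ \int_b^{b+w}\varphi_\Gamma&=(1+o(1))s\varphi_\Gamma(b)+O(wM\ell^{-30}).\end{aligned}\tag{5}$$

There are at most $\ell^{20}$ groups, so (4) and (5) imply (R2). As $M\ell^3=o(L)$, some low neighbor has $h\le b_S$. By (1), all neighbors have $|h-Dx|\le\sigma\ell$. This gives (R1).

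*Step 3: trimming.* If $p\le\ell^{20}$, trimming removes whole groups and $O(\ell^{26})$ other solutions.

If $p>\ell^{20}$, each row or column has $O(L\ell^{-20})$ low members. Each of them satisfies $Z_v>b_S-m_\Gamma-s$ with probability $O(M\ell^{5/2}/L)$. By (1), each row or column therefore has $O(M\ell^{-17})$ low members with $h>b_S$. Trimming removes $O(M\ell^{-11})$ such solutions.

Let $\varphi$ be the sum of $\varphi_\Gamma$ over the retained rows in the first case, and the single function $\varphi_\Gamma$ in the second. In both cases,
$$|U(b)|=(1+o(1))\varphi(b)+O(M\ell^{-10}),\qquad b\ge b_S.$$
Using (R1), (3), and (5), we obtain
$$\sum_{v\in U(b)}(h(v)-b)=\int_b^{b+w}|U(t)|\,dt=(1+o(1))s|U(b)|+O(L\ell^{-8}).$$
This proves (R3).

*Step 4: the values.* The count in (P1) is binomial with mean $t$, so (P1) follows from (1) at integer $t$ and monotonicity. Given $\mathcal F_x$ and (R2), a fixed interval of length $s/2$ contains none of the values required in (P2) with probability at most
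$$(1-s/(2L))^{M\ell^2}\le e^{-\ell^2/2}.$$
A union bound over a grid of such intervals proves (P2). ∎

We now replace the rule by a relaxed version whose conditional laws can be written exactly. Let $v_0$ be a solution which is not low, and put $\tau(v_0)=0$. A path $v_0,v_1,\dots,v_k$ with $v_1,\dots,v_k$ low is *admissible* if, for every $i<k$:

* $v_i$ is regular and $\tau(v_{i+1})>\tau(v_i)$;
* $z(v_{i+1})+\tau(v_i)\ge b_{v_i}$;
* $z(v_{i+1})\ge z(y)-2\eta$ for every low neighbor $y$ of $v_i$ with $\tau(y)>\tau(v_i)$.

By (R1) and the second condition, each step increases $\tau$ by at most $w$.

**Lemma 4.** *Suppose that every solution visited by the rule satisfies the conclusion of Lemma 3. Let $v_0$ be the last visited solution which is not low. Then the rule makes at least $K$ further steps, and the first $K$ of them form an admissible path.*

*Proof.* Suppose the path is admissible up to $S=v_k$, where $k<K$, and put $t=\tau(S)\le Kw$. By (P2), $S$ has a better low neighbor $v^*$ with $\tau(v^*)<t+s$ and $z(v^*)>b_S+s-t$. So the rule makes another step, to a low solution $v$.

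By (P1), a low neighbor $y$ of $S$ with $\tau(y)\le H$ has $|f(y)-z(y)|\le\eta$. If $\tau(y)>H$, then both $f(y)$ and $z(y)$ are at most
$$h(y)-H+\eta\le b_S-t-w+\eta<b_S-t.$$
Since $f(v)\ge f(v^*)>b_S-t$, we have $\tau(v)\le H$. Hence $z(v)\ge z(y)-2\eta$ for all better low neighbors $y$ with $\tau(y)\le H$. Taking $y=v^*$ gives $z(v)\ge b_S-t$, which also covers the neighbors with $\tau(y)>H$. ∎

The next lemma is the main step. Earlier choices of the rule restrict the scores of later candidates. However, given the winning score, the winner is still almost uniform among the candidates able to attain it, and (R3) then gives the mean length of the step.

**Lemma 5.** *Condition on $\mathcal F_x$, and fix a solution $v_0$ which is not low. Except with negligible probability, every admissible path $v_0,\dots,v_k$ with $k\le K$ satisfies*
$$|\tau(v_k)-ks|\le5\varepsilon Ks.$$

*Proof.* Fix a path $v_0,\dots,v_k$ with $k<K$. Condition on the values $t_i=\tau(v_i)$ and on the admissibility of the path. We study its admissible extensions, so we may assume that $S=v_k$ is regular.

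For a low solution $y$ outside the path, the conditioning says exactly that $\tau(y)$ avoids the intervals
$$\big(t_i,\ h(y)-z(v_{i+1})-2\eta\big),\qquad i<k,\quad y\text{ adjacent to }v_i.$$
These intervals lie in $(0,H)$. Thus the variables $\tau(y)$ remain independent, and each is uniform on a set of measure between $L-H$ and $L$.

For a low neighbor $y$ of $S$ outside the path, define its *bid* as $z(y)+t_k$ if $\tau(y)>t_k$, and as $-\infty$ otherwise. On $[b_S,\infty)$ the bid has density $(1+o(1))L^{-1}\mathbf 1\{y\in A_b\}$ at $b$. Here $A_b$ consists of those $y$ with $h(y)>b$ which are adjacent to no $v_i$, $i<k$, satisfying $z(v_{i+1})+2\eta<b-t_k$.

By the description of common neighbors in Section 2, $A_b=U(b)$ for a trimmed set $U$ depending on $b$. Also, $A_b$ is empty for $b>b_S+w$.

Let $G(b)$ be the probability that all bids are at most $b$. Let $\mathcal W$ be the event that the highest bid is at least $b_S$. Any single bid is at least $b_S$ with probability at most $w/(L-H)=o(1)$. By independence, the density of the event that $y$ makes the highest bid and that this bid equals $b\ge b_S$ is
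$$(1+o(1))\,L^{-1}G(b)\,\mathbf 1\{y\in A_b\}.$$
In that event the step to $y$ increases $\tau$ by $\Delta=h(y)-b$. Consequently,
$$\Pr(\mathcal W)=\frac{1+o(1)}L\int_{b_S}^{b_S+w}G(b)|A_b|\,db,$$
$$\mathbb E[\Delta;\mathcal W]=\frac{1+o(1)}L\int_{b_S}^{b_S+w}G(b)\sum_{y\in A_b}(h(y)-b)\,db.$$
By (R3) and (3),
$$\big|\mathbb E[\Delta-s;\mathcal W]\big|\le(\varepsilon+o(1))s+2w\ell^{-3}\le2\varepsilon s.\tag{6}$$

An admissible extension by a solution other than the highest bidder requires two bids in $[b_S,b_S+w]$ within $2\eta$ of each other. By (R2) and (3), the expected number of such ordered pairs is at most
$$(M\ell^3)^2\,\frac{4\eta w}{(L-H)^2}=O(\ell^8D^{-1/10}).\tag{7}$$

Take $\theta=\pm\ell^{-4}$, and give a step which increases $\tau$ by $\Delta$ the weight $e^{\theta(\Delta-s)/s}$. Use $|\Delta-s|\le w$ and $e^a\le1+a+a^2$ for $|a|\le1$. By (6) and (7), the expected total weight of the admissible extensions is at most
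$$1+2\varepsilon|\theta|+4\theta^2\ell^3+O(\ell^8D^{-1/10})\le e^{4\varepsilon|\theta|}.$$
Induction on $k$ gives
$$\mathbb E\sum_{\text{admissible }v_0,\dots,v_k}e^{\theta(\tau(v_k)-ks)/s}\le e^{4\varepsilon|\theta|k}.$$
By Markov's inequality for both signs of $\theta$ and all $k\le K$, the assertion fails with probability at most $2Ke^{-\varepsilon\ell^2}$. ∎

*Proof of Theorem 1.* Define the levels
$$x_1=\min(x_0,1-\delta),\qquad x_{j+1}=x_j-\frac{K\,s(x_j)}{2D}\quad\text{while }x_j\ge\delta.$$
There are at most $D$ of them. In its first $3D$ steps the rule queries $O(D^3)$ values. By Lemmas 1–3, except with negligible probability, every visited solution satisfies the conclusion of Lemma 3 at every level $x_j\ge\delta$.

Fix such a level $x$. The solution $v_0$ of Lemma 4 is not determined by $\mathcal F_x$, but it belongs to a short list that is. Run the rule from $S_0$ with the true freedoms, but forbid moves to low solutions. This run is determined by $\mathcal F_x$, because $\mathcal F_x$ determines the freedom of every solution which is not low. By our assumption on ties, the true run agrees with it until the true run first moves to a low solution. So $v_0$ is among its first $3D+1$ solutions.

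Apply Lemma 5 to each of these solutions. With Lemma 4, we find that, except with negligible probability, each interval $[x_{j+1},x_j)$ contains the values of
$$(1\pm11\varepsilon)\frac K2=(1\pm11\varepsilon)\frac{D(x_j-x_{j+1})}{s(x_j)}$$
visited solutions.

The length of this interval is $o(x_j(1-x_j))$, so $s$ varies on it by a factor $1+o(1)$. By Lemma 1, the values below $\delta$ and above $1-\delta$ account for $O(\sqrt D)=o(\Lambda)$ steps. An incomplete interval accounts for $O(K)$ steps. Hence, uniformly in $x\le x_0$,
$$T(x)=(1\pm12\varepsilon)\,\frac{D\sqrt\ell}{\sqrt{D'}}\int_{[x,x_0]\cap[\delta,1-\delta]}\frac{u(y)}{\sqrt\ell}\,\frac{dy}{\sqrt{y(1-y)}}+o(\Lambda).$$
Here $D\sqrt{\ell/D'}=(1+o(1))\Lambda$. The ratio $u(y)/\sqrt\ell$ is at most $1$ and tends to $1$ for each $y\in(0,1)$. By dominated convergence, the integral equals $2\arcsin\sqrt{x_0}-2\arcsin\sqrt x+o(1)$, uniformly in its limits. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

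## 5 The longest descent

In this section $x_0\in(0,1]$ is fixed. Either $p\ge2$ is constant, or $p\to\infty$ with $p\le n/2$. In the first case let $\gamma$ be the root in $(1,e)$ of
$$\gamma(1-\ln\gamma)=1/p.$$
In the second case let $\gamma=e$.

The constant $e$ is familiar from monotone paths in trees [11] and monotone trails in graphs [2]. For $p=2$, the number $2\gamma=4.311\ldots$ is the height constant of random binary search trees, which Devroye [4] obtained from a branching process. We use the same connection.

**Theorem 2.** *For every fixed $k$ there is a constant $a_k$ such that the $k$-Worst rule makes $(a_kx_0+o(1))D$ steps with probability tending to one. We have $a_1=1$, and $a_k\to\gamma$ as $k\to\infty$. If $p\to\infty$, then $a_2=2/(e-1)$.*

*Proof.* Consider the branching process in which every individual has $p$ children, born at independent exponential ages with mean $p$. If $p\to\infty$, use its limit, in which these ages form a Poisson process of rate one. Let $B_k$ be the time of the first birth in generation $k$, and put $a_k=k/\mathbb EB_k$.

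The Laplace transform of the birth intensity is $\phi(\theta)=1/(\theta+1/p)$, with $1/p$ read as $0$ in the limit case. By Kingman's theorem [7], $B_k/k$ tends almost surely to
$$\inf\Big\{t:\inf_{\theta\ge0}e^{\theta t}\phi(\theta)>1\Big\}.$$
The inner infimum equals $te^{1-t/p}$ for $t\le p$, so the limit is $1/\gamma$. Following first children bounds $B_k$ by a sum of $k$ independent exponential variables with mean one. Thus $B_k/k$ is uniformly integrable, and $a_k\to\gamma$. Clearly $a_1=1$. In the Poisson case $\Pr(B_2>t)=\exp(1-t-e^{-t})$, whence $\mathbb EB_2=e-1$.

It remains to compare the rule with this process. Fix $\varepsilon\in(0,x_0)$. A *clique* is the family of $q+1$ solutions containing a given $(p-1)$-set. Call it *balanced* at level $x$ if it has $(1\pm1/\ell)qx$ members of value below $x$. By (1) and monotonicity, a given clique is balanced at all levels in $[\varepsilon/2,1]$, except with negligible probability. By Lemmas 1 and 2, the same holds simultaneously for the cliques of all solutions examined by the rule.

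Lower the level $x$ at speed $1/D$, and say that a solution *appears* when the level reaches its value. Given $\mathcal F_x$, each remaining solution appears at rate $1/(Dx)$. The members of a balanced clique therefore appear at total rate $(1\pm1/\ell)/p$.

Consider a round of the rule which starts at $S$ with $F(S)\ge\varepsilon$. Call a solution *reached* if it has appeared and some descent leads to it from $S$. Its *depth* is the greatest length of such a descent. The round ends when depth $k$ first occurs, which is a stopping time. Call the cliques of reached solutions *active*. A newly appearing solution is reached exactly when it lies in an active clique.

Suppose it lies in just one active clique. Then it is a child of the last reached member of that clique, and it has $p$ cliques in which to produce children of its own. This is the branching mechanism above. With $j$ reached solutions, at most $j^2(p+4)$ remaining solutions lie in two active cliques. Indeed, each is a common neighbor of two reached solutions which either are at distance two or share a column with it. Their total rate is $o(1)$ for fixed $j$.

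The total birth rate is at most $2j$, so the number of births in a bounded time is bounded in probability. The greatest depth increases at rate at least $1/2$. To make these bounds hold for every history, continue with the ideal branching process if an active clique becomes unbalanced or the level reaches $\varepsilon/2$ during a round. The probability that this modification is ever needed tends to zero.

Conditionally on the past, the duration of a round now converges in law to $B_k$, uniformly over histories. It is dominated by a sum of $k$ exponential variables with mean two. Hence its conditional mean is $\mathbb EB_k+o(1)$ and its conditional variance is bounded.

By the law of large numbers for martingale differences, level $\varepsilon$ is passed after $(1+o(1))(x_0-\varepsilon)D/\mathbb EB_k$ rounds. By Lemma 1, at most $3\varepsilon D+30\sqrt D$ steps remain. Let $\varepsilon\to0$. ∎

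**Theorem 3.** *The longest descent from $S_0$ has $(\gamma x_0+o(1))D$ steps with probability tending to one.*

*Proof.* The lower bound follows from Theorem 2. For $p\to\infty$, the upper bound is Lemma 1 with $y=x_0$.

Let $p$ be constant. In a longest descent, each step goes to the next member, in decreasing order of value, of a clique of the current solution. Otherwise a solution could be inserted. So its first $k$ steps are described by one of $p^k$ sequences of clique choices.

Fix $\varepsilon>0$. With probability tending to one, all $\binom n{p-1}$ cliques are balanced at all levels above $\varepsilon$. Follow a fixed sequence of choices, stopping at level $\varepsilon$ or when the current clique becomes unbalanced. Steps occur at rate at most $(1+1/\ell)/p$. Their number is therefore dominated by a Poisson variable with mean $\mu=(1+1/\ell)x_0q$.

Take $\gamma'>\gamma$ and $k=\lceil\gamma'x_0D\rceil$. The probability that some sequence gives $k$ steps before stopping is at most
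$$p^ke^{-\mu}(e\mu/k)^k=\exp\Big(x_0D\big(\gamma'(1-\ln\gamma')-1/p+o(1)\big)\Big)\to0.$$
By Lemma 1, at most $3\varepsilon D+30\sqrt D$ steps lie below level $\varepsilon$. Let $\varepsilon\to0$ and $\gamma'\to\gamma$. ∎

Averaging over $x_0$ gives $(\gamma/2+o(1))D$ steps for the longest descent and $(1/2+o(1))D$ steps for *Worst improvement*. The bound $1.5en$ printed in Theorem 9 of [1] for constant $p$ thus has the right order, but its constant must depend on $p$. *Worst improvement* exceeds it for $p\ge9$ and large $n$.

## 6 Conclusions

For a random ranking and $2\le p\le n/2$, the *Maximal Freedom* rule makes of order $\sqrt{D\ln D}$ steps, although descents of order $D$ exist. The shortfall is not due to a lack of information. The $2$-Worst rule examines solutions at the same distance, and for growing $p$ its descent is about $16\%$ longer than that of *Worst improvement*.

It remains open whether the order $n\sqrt{\ln n}$ persists for square matrices with independent entries and $p$ proportional to $n$. It would also be interesting to explain why the *Maximal Freedom* rule found the best local minima in the experiments of [1].
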